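# Learning Multi-View Word Embeddings at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embeddings can be learned by canonical correlation analysis (CCA) between words and their contexts. For text from a hidden Markov model (HMM), Dhillon, Foster and Ungar proved that their LR-MVL method has a unique fixed point in the limit of infinite data. Their theorem does not say how much text is needed to find this dictionary. We determine the rate, under weaker rank assumptions. Let $v$ be the vocabulary size and $r$ the smallest ridge canonical correlation between a word's features and its whole context window. From one sequence of $n$ tokens, the dictionary can be estimated with squared error of order $v/(nr^2)$, and no estimator does better in the worst case. The leading term has no logarithm and does not involve the word frequencies. Window length and mixing time enter only additively. On some models, every estimator based on independent bigrams needs more data by a power of $v$.

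## 1 Introduction and Related Work

Low Rank Multi-View Learning (LR-MVL) [1] learns a dictionary that assigns a $k$-dimensional vector to each of $v$ words. It uses the current dictionary to compress the $h$ words on either side of a token, estimates a state from them, and updates the dictionary from the states. Theorem 1 of [1] says that, under three assumptions and with infinite data, this update has a unique fixed point. In a real corpus most words are seen only a few times, so a finite-sample version must apply when $n$ is proportional to $v$.

Three lines of work bear on this question.

1. *CCA estimators.* Two-step CCA and its variants are compared with direct CCA in [2, 3], and CCA under the Brown model is studied in [5]. Minimax rates for canonical subspaces of Gaussian data are given in [12]. To our knowledge, none of these gives matching bounds for the dictionary.
2. *Bigram estimators.* The spectral HMM algorithm [4] extracts its subspace from the bigram matrix. Huang, Kakade, Kong and Valiant [6] and Jain and Orlitsky [7] learn low-rank bigram distributions in $\ell_1$ from a number of independent pairs linear in $v$. Linear upper and lower bounds for well-conditioned two-state HMMs also appear in [6]. These are the closest results to ours.
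3. *Estimators that exploit memory.* For symmetric two-state chains with Gaussian or sub-Gaussian noise, averaging over blocks improves estimation and clustering [8, 9, 10]. Minimax rates for two-state HMMs close to independence are in [11].

The second line handles sparse counts, but learns its word features from adjacent words alone. The third uses long contexts, but is restricted to two states and does not treat a large vocabulary with arbitrary frequencies.

We obtain both benefits for general HMMs. Our estimator has squared error of order
$$\frac{v+h+\tau}{nr^2},$$
where $\tau$ is the mixing time and $r$ measures the signal in the entire window. The constant depends only on the confidence level and the stationary probability of the rarest hidden state. Thus a window with $2hv$ coordinates costs about $v$ in the error. We prove a matching lower bound and a polynomial separation from estimators that see independent bigrams. We also give the exact condition for existence of the fixed point.

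Two devices are borrowed. Halving the dimension by repeated spectral steps was used for robust mean estimation by Lai, Rao and Vempala [13]. Rescaling by empirical counts and discarding over-represented words is used in [6, 7]. Our analysis combines them in a way that needs only second moments and never requires the noise matrix to have small operator norm.

Section 2 reviews the fixed point. Section 3 presents the estimator and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the supplementary material that follows the references.

## 2 Brief Review: CCA and the LR-MVL Fixed Point

Let $(H_t)$ be a stationary finite Markov chain with transition matrix $T$ and marginal law $\pi$. Given the hidden path, the words $W_t\in[v]$ are independent, and $W_t$ has law $O(\cdot\mid H_t)$. Write $p_w=\Pr(W_0=w)>0$ and $\|f\|_p^2=\sum_w p_wf(w)^2$.

Let $k$ be the rank of $O$. The posterior functions $w\mapsto\Pr(H_0=i\mid W_0=w)$ span a $k$-dimensional space $U\subset L^2(p)$. We write $P$ for the orthogonal projection onto $U$, and $y=(y_1,\dots,y_k)^\top$ for an orthonormal basis of $U$. As in [1], moments are uncentered. The constant function belongs to $U$.

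Let $\mathcal J=\{\pm1,\dots,\pm h\}$. A *context feature* is a sum
$$g=\sum_{j\in\mathcal J}f_j(W_j),\qquad\text{with coefficient norm}\qquad [g]^2=\sum_j\|f_j\|_p^2 .$$
The coefficients $f_j$ are regarded as part of $g$.

The CCA between a space of context features and the word is the singular value decomposition of $g\mapsto\mathbb E[g\mid W_0]$, with $L^2$ norms on both sides. Its *dictionary* consists of the $k$ leading singular functions of the word. We regard a $k$-component CCA as defined only if its $k$th singular value is positive. Its output is understood up to signs and rotations within equal singular values. For the space of all context features, let $\sigma$ be the $k$th singular value and $A$ the dictionary.

Given a dictionary $B$ of $k$ functions, consider the features with every $f_j\in\operatorname{span}B$. There are two natural updates.

- $\Phi(B)$ is the dictionary of the CCA between these features and the word.
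- $\Phi_{LR}(B)$ first reduces these features to the $k$ leading canonical pairs between the left and right contexts, and then takes the CCA with the word.

The main theorem of [1] states that $\Phi_{LR}$ has a unique fixed point. It assumes that $O$ and $T$ have rank $k$, that the left–word, word–right and left–right correlations all have rank $k$, and that the singular values defining $A$ are distinct.

## 3 Rank-Halving Multi-View Learning (RH-MVL)

### 3.1 The RH-MVL method

A random $k$-dimensional dictionary is almost orthogonal to $U$. We therefore start with all $v$ dimensions and lower the rank gradually.

- Compress the context with the current dictionary, correlate it with the word, and discard the less correlated half of the dictionary. Repeat on fresh text.
- When only $k$ dimensions remain, estimate a state for each token from its compressed window.
- Average these states over the occurrences of each word.

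Discarding half the directions is safe as soon as the median singular value of the noise is small. A Frobenius bound controls that median. Later rounds work in smaller dimension and need geometrically less text, so the $\log v$ rounds cost only a constant factor.

### 3.2 Theoretical Properties of RH-MVL

**Assumption A.** *The chain is irreducible and aperiodic, and $\pi_i\ge1/K$ for all $i$, where $K$ is an integer.*

In particular, there are at most $K$ states. Let $\tau$ be the least positive integer such that $\|T^\tau f\|_\pi\le\frac12\|f\|_\pi$ for all $f$ of mean zero.

**Assumption B.** $\sigma>0$.

This follows from the left–word rank condition of [1] alone. The infinite-data statement is now elementary.

**Theorem 1.** *If Assumption B fails, neither update is defined at any dictionary. If it holds, then:*

1. *$A$ spans $U$ and is the unique fixed point of $\Phi$.*
2. *$\Phi(\Phi(B))=A$ whenever $PB$ spans $U$, and hence for Lebesgue-almost every $B$.*
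3. *If also $\operatorname{rank}T\le k$ and the left–right correlation has rank $k$, then $\Phi_{LR}(B)=\Phi(B)$ for all such $B$, and $A$ is the unique fixed point of $\Phi_{LR}$.*

So our target is the dictionary of [1] whenever their theorem applies. Assumption B is strictly weaker than their assumptions. For example, let $H_t=(X_{t-1},X_t)$ for independent uniform signs $X_t$. Let $W_t$ reveal one randomly chosen coordinate of $H_t$, together with its index. Then $k=3$ and $\sigma>0$, because each coordinate is shared with a neighbor. The left and right contexts, however, are independent.

**Definition 1 (ridge correlation).**
$$r^{-2}=\max_{u\in U,\ \|u\|_p=1}\ \min\big\{\mathbb Eg^2+[g]^2:\ \text{all } f_j\in U,\ \ \mathbb E[g\mid W_0]=u(W_0)\big\}.$$

Omitting $[g]^2$ gives $\sigma^{-2}$. Lengthening the window can only increase $r$.

**Lemma 1.** *Let $\rho$ be the maximal correlation between $W_0$ and $H_0$. Let $\sigma_{\rm bi}$ be the $k$th canonical correlation between $W_0$ and $W_1$. Then*
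$$\tfrac12\max\{(1-\rho^2)\sigma^2,\ \sigma_{\rm bi}^2\}\le r^2\le\sigma^2\le 1 .$$

A linear learner depends on a dictionary only through its span, which suggests the following loss.

**Definition 2 (loss).** *For $\hat A:[v]\to\mathbb R^k$, let*
$$\operatorname{Loss}(\hat A)=\sum_{i=1}^k\min_{a\in\mathbb R^k}\|A_i-a^\top\hat A\|_p^2 .$$

This is the sum of the squared sines of the principal angles between the two dictionaries. Our main result replaces the limit in the theorem of [1] by a rate.

**Theorem 2.** *There are a universal constant $C$ and an estimator, depending only on $v,k,K,h$ and $\delta\in(0,\frac12]$, with the following property. Suppose Assumptions A and B hold and*
$$n\ge(K/\delta)^C\,\frac{v+(h+\tau+\log n)^C}{r^2}.$$
*Then, from $n$ consecutive tokens, it returns $\hat A$ such that with probability at least $1-\delta$,*
$$\operatorname{Loss}(\hat A)\le(K/\delta)^C\,\frac{v+h+\tau}{nr^2}.\tag{1}$$
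*Its running time is $n^{O(K^2)}$.*

Fix $K$ and $\delta$, and let $h$, $\tau$ and $\log n$ be at most a small power of $v$. Then $O(v/(r^2\varepsilon))$ tokens give loss $\varepsilon\le1$. Theorem 4 shows that this is optimal.

### 3.3 Using Filter Banks

In [1], the lags are replaced by a few exponential smooths. More generally, call a subspace $V\subset\mathbb R^{\mathcal J}$ a *filter bank*, and let $\phi_1,\dots,\phi_F$ be an orthonormal basis of it. Define $r_V$ as in Definition 1, allowing only coefficients
$$f_j=\sum_{l\le F}\phi_l(j)u_l,\qquad u_l\in U .$$
For these, $[g]^2=\sum_l\|u_l\|_p^2$. We have $r_V\le r$, with equality for $V_{\rm all}=\mathbb R^{\mathcal J}$.

**Lemma 2.** *There is an explicit list of $(2nK)^{O(K^2)}$ banks, each of dimension at most $k^2$, depending only on $n,h,k,K$. For every model satisfying Assumptions A and B with $n\ge C_0h^3/r$, some bank in the list has $r_V\ge r/2$. Here $C_0$ is universal.*

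Our algorithm accepts any list and does not need to know which entry is good.

**Theorem 3.** *There is a universal $C$ such that the following holds under Assumptions A and B. Run Algorithm 2 with a list of $2^\ell$ banks, where $\ell\ge1$ and repetitions are allowed. Suppose some bank $V$ in the list, of dimension $F$, satisfies*
$$n\ge(K/\delta)^C\,\frac{Fv+(h+\tau+\ell)^C}{r_V^2}.\tag{2}$$
*Then (1) holds with probability at least $1-\delta$. The running time is polynomial in $n$ and $2^\ell$.*

Theorem 2 follows from Lemma 2 and Theorem 3 after enlarging $C$. The bank affects only the threshold (2); the error (1) always involves the full $r$. In particular, using $V_{\rm all}$ alone gives (1) in time polynomial in all parameters, with $2hv$ in place of $v$ in the threshold.

### 3.4 The RH-MVL Algorithm

The algorithm reads the text from left to right in stages. A stage with index $\kappa\ge1$ uses at most two new batches, each of $N=\lceil n/(50\kappa)\rceil$ positions. Each batch has its own margins of $2h$ tokens on either side. The constants $\Lambda$ and $\lambda$ are universal powers of $K/\delta$, fixed in the proof.

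The first batch, of length $N_0$, gives word counts $N_w$. Put
$$q_w=(N_w+1)/N_0,\qquad\|f\|_q^2=\sum_wq_wf(w)^2 .$$

---
**Algorithm 1** $\operatorname{Cut}(B,V,m')$, for an $m$-dimensional space $B$ of functions on $[v]$

1. Count words in the first batch, obtaining $N'_w$. Set $\chi(w)=\mathbf 1\{N'_w\le\Lambda(N_w+1)\}$.
2. Let $b=(b_1,\dots,b_m)^\top$ be a $q$-orthonormal basis of $B$, and put $z=\chi b$. Form
$$Z_t=\Big(\sum_{j\in\mathcal J}\phi_l(j)z(W_{t+j})\Big)_{l\le F}\in\mathbb R^{Fm}.$$
3. On the second batch, compute $\hat M=N^{-1}\sum_tb(W_t)Z_t^\top$.
4. **Output** the span of the functions $a^\top b$, where $a$ runs over the $m'$ leading left singular vectors of $\hat M$.

---
**Algorithm 2** RH-MVL

1. *Weights* ($\kappa=1$). Compute $q$.
2. *Halving* ($\kappa=2^{i/10}$ in round $i\ge1$). Start with $B_V=\mathbb R^v$ for each listed bank. While the common dimension $m$ exceeds $6Kh$, replace each $B_V$ by $\operatorname{Cut}(B_V,V,\max\{\lceil m/2\rceil,6Kh\})$.
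3. *Merging* ($\kappa=\ell$ in each of $\ell$ rounds). Pair up the current spaces, and replace each pair $B,B'$ by $\operatorname{Cut}(B+B',V_{\rm all},k)$.
4. *State* ($\kappa=1$). For the remaining space, form $z$ with a new mask as in Algorithm 1, and let $Z_t=(z(W_{t+j}))_{j\in\mathcal J}$. On the second batch compute
$$\hat\Gamma_j=N^{-1}\sum_tz(W_t)z(W_{t+j})^\top,\qquad1\le j\le2h .$$
Put $\hat\Gamma_{-j}=\hat\Gamma_j^\top$ and $\hat\Gamma_0=\lambda I$. Form the block matrix $\hat\Sigma=(\hat\Gamma_{l-j})_{j,l\in\mathcal J}$ and the block row $\hat\Omega=(\hat\Gamma_j)_{j\in\mathcal J}$. Let $R$ hold the $k$ leading right singular vectors of $\hat\Omega\hat\Sigma^{-1/2}$. Define $S_t=R^\top\hat\Sigma^{-1/2}Z_t$.
5. *Averaging* ($\kappa=1$). **Output**
$$\hat A(w)=\frac{\sum_{t:\,W_t=w}S_t}{N''_w+1},$$
where the sum uses the first batch and the count $N''_w$ uses the second.

---

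All calls within one round share their batches. If $\hat\Sigma$ is not positive definite, the output is arbitrary. Steps 4 and 5 are a regularized sample analogue of the update $\Phi$.

## 4 Lower Bounds and Comparison with Bigram Methods

**Theorem 4.** *There is a universal $c>0$ such that the following holds for all $n$ and all $v$ divisible by 4. Both families below consist of two-state models with uniform word frequencies and $k=K=2$, and they satisfy the assumptions of [1].*

1. *Let $0<r_0\le10^{-3}$. There is a family with $\tau=1$, and with $r\ge r_0$ for every $h\ge1$, on which every estimator using $n$ consecutive tokens has*
$$\operatorname{Loss}\ge c\min\{1,\ v/(nr_0^2)\}$$
*with probability at least $1/4$ under some member.*
2. *Let $0<\theta\le1/16$ and $h=\lceil\theta^{-2}\rceil$. There is a family with $\tau\le h$ and $r^2\ge\theta^2/320$ on which every estimator using $n$ independent copies of $(W_0,W_1)$ has*
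$$\operatorname{Loss}\ge c\min\{1,\ v/(n\theta^4)\}$$
*with probability at least $1/4$ under some member.*

Part 1 matches Theorem 2 jointly in $v$, $n$ and $r$. In part 2, take $\theta=v^{-a}$ for a small constant $a>0$, and fix a small target loss. Theorem 2 then needs $O(v^{1+2a})$ tokens. Any method in the independent-pair model of [6, 7] needs $\Omega(v^{1+4a})$ pairs, whatever its running time.

## 5 Summary and Conclusion

The LR-MVL dictionary is well defined exactly when the word and its window have $k$ positive canonical correlations. For fixed $K$ and a large vocabulary, its minimax squared error is of order $v/(nr^2)$. The upper bound holds for all word frequencies and needs only one sequence.

The guarantee is for RH-MVL; we do not analyze the unmodified iteration of [1] on a finite corpus. We have not optimized the exponent $C$. Reaching the optimal threshold in time polynomial in $K$ remains open.

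## References

[1] Dhillon, P., Foster, D., Ungar, L.: Multi-view learning of word embeddings via CCA. NIPS (2011)

[2] Dhillon, P., Rodu, J., Foster, D., Ungar, L.: Two step CCA: A new spectral method for estimating vector models of words. ICML (2012)

[3] Dhillon, P., Foster, D., Ungar, L.: Eigenwords: Spectral word embeddings. JMLR **16** (2015) 3035–3078

[4] Hsu, D., Kakade, S., Zhang, T.: A spectral algorithm for learning hidden Markov models. COLT (2009)

[5] Stratos, K., Collins, M., Hsu, D.: Model-based word embeddings from decompositions of count matrices. ACL (2015)

[6] Huang, Q., Kakade, S., Kong, W., Valiant, G.: Recovering structured probability matrices. ITCS (2018). arXiv:1602.06586

[7] Jain, A., Orlitsky, A.: Linear-sample learning of low-rank distributions. NeurIPS (2020). arXiv:2010.00064

[8] Zhang, Y., Weinberger, N.: Mean estimation in high-dimensional binary Markov Gaussian mixture models. arXiv:2206.02455 (2022)

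[9] Karagulyan, V., Ndaoud, M.: Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. arXiv:2406.12446 (2024)

[10] Kaddouri, I., Ndaoud, M.: Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123 (2026)

[11] Abraham, K., Gassiat, E., Naulet, Z.: Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293 (2023)

[12] Ma, Z., Li, X.: Subspace perspective on canonical correlation analysis: Dimension reduction and minimax rates. Bernoulli **26** (2020) 432–470

[13] Lai, K., Rao, A., Vempala, S.: Agnostic estimation of mean and covariance. FOCS (2016)

[14] Tsybakov, A.: Introduction to Nonparametric Estimation. Springer (2009)

# Supplementary Material

We write $|\cdot|$ for the Euclidean norm and $s_j(\cdot)$ for the $j$th largest singular value. Two standard consequences of conditional independence are used throughout.

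**(F1)** If $g$ is a function of words other than $W_0$, then $\mathbb E[g\mid W_0]=\sum_i\Pr(H_0=i\mid W_0)\,\mathbb E[g\mid H_0=i]$. This function lies in $U$ and is bounded in absolute value by $(K\,\mathbb Eg^2)^{1/2}$.

**(F2)** If $f\perp U$, then $f(W_t)$ has mean zero given the hidden path. Hence it is orthogonal to every function of the other words, as well as to $u(W_t)$ for $u\in U$.

## A Population statements

**Proof of Theorem 1.** Apply $P$ to every coefficient of a context feature $g$, and call the result $Pg$. By (F2), $g-Pg$ is orthogonal to all functions of $W_0$ and to all features with coefficients in $U$. So restricting the coefficients to $U$ changes neither the positive canonical correlations nor their singular functions.

If $\sigma=0$, the conditional expectation has rank below $k$ on every space of context features, and neither update is defined. Suppose now that $\sigma>0$. By (F1), every dictionary output by a CCA with the word spans $U$. By the first paragraph, $\Phi(B)=A$ whenever $B$ spans $U$. This proves part 1.

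If $PB$ spans $U$, then $g\mapsto Pg$ maps the features built from $B$ onto those built from $U$. Hence $\Phi(B)$ is defined and spans $U$, so $\Phi(\Phi(B))=A$. The exceptional $B$ are the zeros of a nonzero determinant polynomial. This proves part 2.

For part 3, let $\mathcal L$ and $\mathcal R$ be the left and right features built from such a $B$. By (F2), the form $\mathbb E[gg']$ on $\mathcal L\times\mathcal R$ has the same rank as for the full contexts, namely $k$. On $\mathcal L\times(\mathcal R+L^2(W_0))$ it factors through the transition from $H_{-1}$ to $H_0$, so its rank is at most $k$. The two forms therefore have the same left kernel.

Consequently, an element of $\mathcal L$ orthogonal to the $k$ left canonical variates is orthogonal to both $\mathcal R$ and $L^2(W_0)$. The same holds with the sides exchanged. The left–right reduction thus removes only features that are orthogonal to the word and to all retained features, which gives $\Phi_{LR}(B)=\Phi(B)$. Any fixed point of $\Phi_{LR}$ spans $U$, so it equals $A$. ∎

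**Proof of Lemma 1.** The upper bounds are immediate. Using only lag 1 gives $[g]^2=\mathbb Eg^2$, and hence $r^{-2}\le2\sigma_{\rm bi}^{-2}$.

For the other bound, represent $g$ with all coefficients centered except $f_1$. Conditioning on the hidden path gives
$$\operatorname{Var}g\ge(1-\rho^2)\sum_j\operatorname{Var}f_j(W_j).$$
So $(1-\rho^2)[g]^2\le\mathbb Eg^2$, and the bound follows from Definition 1. ∎

**Proof of Lemma 2.** Stack the vectors $y(W_j)$, $j\in\mathcal J$, into $Y$. Put $\Sigma=\mathbb EYY^\top$, $\Omega=\mathbb E\,y(W_0)Y^\top$ and $\|c\|_*^2=c^\top(\Sigma+I)c$. By Definition 1, $r_V$ is the $k$th singular value of $c\mapsto\Omega c$ on $V\otimes\mathbb R^k$ with this norm:
$$r_V=\min_{|a|=1}\ \max_{0\ne c\in V\otimes\mathbb R^k}\frac{a^\top\Omega c}{\|c\|_*}.$$
With $\Theta=(\Sigma+I)^{-1}\Omega^\top$, we have $a^\top\Omega c=\langle\Theta a,c\rangle_*$ and $\|\Theta a\|_*\ge r$ for unit $a$. Also $\|\Sigma\|\le2h$ and $\|\Omega\|\le\sqrt{2h}$.

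The diagonal blocks of $\Sigma$ equal $I$. The other blocks of $\Sigma$, and the blocks of $\Omega$, are given up to transposition by
$$\mathbb E\,y(W_0)y(W_j)^\top=X^\top G^jX,\qquad1\le j\le2h .$$
Here $X$ has rows $\sqrt{\pi_i}\,\mathbb E[y(W_0)\mid H_0=i]^\top$, and $G=\operatorname{diag}(\pi)^{1/2}T\operatorname{diag}(\pi)^{-1/2}$. Both are contractions by Jensen's inequality. Pad them with zeros to sizes $K\times k$ and $K\times K$.

Enumerate all pairs of contractions $(X',G')$ of these sizes with entries in $(nK)^{-1}\mathbb Z$. For each, form $\Sigma',\Omega',\Theta'$ by the same formulas, skipping the pair if $\Sigma'+I$ is singular. View $\Theta'$ as $k^2$ sequences indexed by $\mathcal J$, and list their span $V'$ if it is nonzero.

Shrinking $(X,G)$ by the factor $1-1/(2n)$ and rounding gives an enumerated pair within $1/n$ in operator norm. For this pair the lag-$j$ block has error at most $(j+2)/n$. So $\Sigma'$ and $\Omega'$ have error $O(h^2/n)$. Since $\Sigma+I\succeq I$, the pair is not skipped, and $\|\Theta'-\Theta\|=O(h^{5/2}/n)$. Thus, for unit $a$ and large $C_0$,
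$$\|(\Theta'-\Theta)a\|_*=O(h^3/n)\le r/3 .$$
The vector $c=\Theta'a$ lies in $V'\otimes\mathbb R^k$. With $t=\|\Theta a\|_*\ge r$, it gives a ratio of at least $(2t^2/3)/(4t/3)\ge r/2$. ∎

## B Proof of Theorem 3

### B.1 Conventions

We write $a\lesssim b$ if $a\le(K/\delta)^cb$ for a universal $c$. The constants are chosen in this order: first $\Lambda$ and $\eta$ (Lemma 5), then $\lambda$ (Lemma 7), and last $C$.

The stage indices satisfy $\sum1/\kappa\le4+(2^{1/10}-1)^{-1}<18$. The batches therefore use at most $0.72n+O(h(\log v+\ell))$ tokens, which is at most $n$ by (2). Also $N\le N_0\le2\kappa N$ and $\kappa\lesssim v^{1/10}+\ell$.

Given everything before a batch, its initial state has a law bounded by $K\pi$. So the conditional expectation of a nonnegative function of the batch is at most $K$ times its stationary expectation. We may therefore treat each batch as stationary, and all earlier outputs as fixed. Population moments always refer to the stationary law.

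We will follow one space through the algorithm. In each stage we exclude at most six events, each of conditional probability at most $\delta/(200\kappa)$. Their total probability is below $\delta$. In particular, each use of Markov's inequality costs a factor $\lesssim\kappa$. The conclusions of Lemmas 5–7 are asserted outside these events.

### B.2 Two moment bounds

**Lemma 3.** *Let $x:[v]\to\mathbb R^m$ satisfy $\mathbb E\,x(W_0)x(W_0)^\top\preceq\nu I$. Let $g_t$ be the time shifts of a function $g$ of $(W_j)_{0<|j|\le2h}$. Then*
$$\mathbb E\Big|\frac1N\sum_{t=1}^Nx(W_t)g_t-\mathbb E[x(W_0)g]\Big|^2\lesssim\frac{\mathbb E|x(W_0)|^2+(h+\tau)\nu}{N}\ \mathbb Eg^2 .$$

*Proof.* Put $x_t=x(W_t)$. Given the hidden path and all other words, $x_t$ has second-moment matrix at most $K\nu I$, with trace at most $K\,\mathbb E|x_0|^2$. So each diagonal term is at most $K\,\mathbb E|x_0|^2\,\mathbb Eg^2$.

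For $s\ne t$, let $\mathbb E'$ condition on the hidden path and on all words except $W_s,W_t$. Under $\mathbb E'$, the vector $x_tg_s$ depends only on $W_t$, and $x_sg_t$ depends only on $W_s$. By Cauchy–Schwarz,
$$\mathbb E'\langle x_tg_t,x_sg_s\rangle=\langle\mathbb E'x_tg_s,\ \mathbb E'x_sg_t\rangle\le K\nu\,(\mathbb E'g_s^2\ \mathbb E'g_t^2)^{1/2}.$$
So every off-diagonal covariance is at most $K\nu\,\mathbb Eg^2$.

If $|s-t|>4h$, the two summands are independent given the hidden path. By the same use of Cauchy–Schwarz, their conditional means have second moment at most $K\nu\,\mathbb Eg^2$. The Markov property then bounds the covariance by $2^{-\lfloor(|s-t|-4h)/\tau\rfloor}K\nu\,\mathbb Eg^2$. Summing over $s$ and $t$ finishes the proof. ∎

For a batch with empirical state frequencies $\hat\pi$, let $\xi=\max_i|\hat\pi_i/\pi_i-1|$. Call the batch *balanced* if $\xi\le\frac12$. Since $\operatorname{Var}\hat\pi_i\le4\tau\pi_i/N$, we have $\mathbb E\xi^2\lesssim\tau/N$. By (2), a batch is unbalanced with probability at most $\delta/(200\kappa)$. We exclude this event for every counting batch.

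**Lemma 4.** *Let $X$ be the count of $w$ in a batch of length $N$, and let $D=Np_w/(X+1)$. Then*
$$\mathbb E[D^2;\text{ balanced}]\le8,\qquad\mathbb E[(D-1)^2;\text{ balanced}]\lesssim\frac1{Np_w}+\frac\tau N .$$

*Proof.* Fix a balanced hidden path. Then $X$ is a sum of independent Bernoulli variables whose mean $\mu$ satisfies $|\mu-Np_w|\le\xi Np_w$. Integrating $\mathbb Et^X\le e^{-\mu(1-t)}$ against $(1-t)^{j-1}/(j-1)!$ on $[0,1]$ gives
$$\mathbb E\frac1{(X+1)\cdots(X+j)}\le\mu^{-j}.$$
Hence $\mathbb E(X+1)^{-2}\le2/\mu^2$, which gives the first bound. Next,
$$\frac1{(X+1)^2}\le\frac1{(X+1)(X+2)}+\frac3{(X+1)(X+2)(X+3)},$$
and $\mathbb E[\mu/(X+1)]\ge1-1/\mu$ by Jensen's inequality. Together these give $\mathbb E(\mu/(X+1)-1)^2\le5/\mu$. The remaining part of $D-1$ is $(Np_w-\mu)/(X+1)$, whose second moment is at most $8\xi^2$. Now average over the path. ∎

Let $D_w=p_w/q_w$. Definition 1 and (F1) give $|y(w)|^2\lesssim r^{-2}$ for every $w$. So
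$$\mathbb E\sum_wq_w|y(w)|^2\lesssim1+\frac v{nr^2}\lesssim1 .$$
With Lemma 4 and Markov's inequality, the first stage therefore yields
$$\sum_wD_w^2\lesssim v,\qquad\sum_wp_wD_w^2|y(w)|^2\lesssim1,\qquad\|u\|_q\lesssim\|u\|_p\quad(u\in U).\tag{3}$$

Suppose $b$ consists of $m$ functions that are $q$-orthonormal. The numbers $q_w|b(w)|^2$ lie in $[0,1]$ and sum to $m$. By (3) and Cauchy–Schwarz,
$$\mathbb E|b(W_0)|^2\lesssim\sqrt{vm},\qquad\|\mathbb E\,b(W_0)b(W_0)^\top\|\le\max_wD_w\lesssim\sqrt v .\tag{4}$$

### B.3 One cut

Define the *leak* of a space $B$ by
$$\operatorname{Leak}(B)=\sum_d\|Pd\|_p^2 ,$$
where $d$ runs over a $q$-orthonormal basis of the $q$-orthogonal complement of $B$. The leak vanishes for $B=\mathbb R^v$ and does not increase when $B$ is enlarged.

The next lemma shows that if the leak is small, the masked features reproduce the required conditional expectations exactly.

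**Lemma 5.** *There are choices of $\Lambda\lesssim1$ and $\eta\gtrsim1$ with the following property. Suppose $B$ is determined by earlier stages, $\dim B=m$ and $\operatorname{Leak}(B)\le\eta$. Then, after the mask is formed:*

1. *$\mathbb E|z(W_0)|^2\lesssim\kappa^2m$.*
2. *There is a linear map $J:U\to B$ with $P(\chi Ju)=u$, $\|Ju\|_q\lesssim\|u\|_p$ and $\|\chi Ju\|_p\lesssim\kappa\|u\|_p$.*
3. *If $Z_t$ is formed from a bank $V$ with $r_V>0$, there are vectors $c_1,\dots,c_k$ with*
$$\mathbb E[c_i^\top Z_0\mid W_0]=y_i(W_0),\qquad|c_i|^2\lesssim r_V^{-2},\qquad\mathbb E(c_i^\top Z_0)^2\lesssim\kappa^2r_V^{-2}.$$

*Proof.* Markov's inequality gives $\Pr(\chi(w)=0)\le KD_w/\Lambda$. By (3), the variable
$$\zeta=\sum_w(1-\chi(w))p_wD_w|y(w)|^2$$
has expectation $\lesssim1/\Lambda$. More precisely, the probability above is at most $K(N/N_0)D_w/\Lambda$, and $N/N_0\lesssim1/\kappa$ by (2). So $\mathbb E\zeta\lesssim1/(\kappa\Lambda)$, and we may assume $\zeta\lesssim1/\Lambda$. The constants so far do not depend on $\Lambda$.

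Cauchy–Schwarz gives $\|P((1-\chi)f)\|_p\le\sqrt\zeta\,\|f\|_q$ for all $f$. Let $Q$ be the $q$-orthogonal projection onto $B$. For $u\in U$,
$$\|u-P(\chi Qu)\|_p\le\|P(u-Qu)\|_p+\|P((1-\chi)Qu)\|_p\le(\sqrt\eta+\sqrt\zeta)\|u\|_q .$$
Using (3), fix $\Lambda$ and $1/\eta$ as powers of $K/\delta$ that make the last expression at most $\frac12\|u\|_p$. Then $P\chi Q$ is invertible on $U$, with inverse of norm at most 2. Define $J=Q\,(P\chi Q|_U)^{-1}$.

Put $D'_w=Np_w/(N'_w+1)$. The definition of the mask gives $p_w\chi(w)\le4\Lambda\kappa q_wD'_w$. By Lemma 4, every fixed $f$ satisfies
$$\mathbb E[\|\chi f\|_p^2;\text{ balanced}]\lesssim\kappa\|f\|_q^2 .$$
Apply Markov's inequality to $\sum_i\|\chi b_i\|_p^2$ and to $\sum_i\|\chi Qy_i\|_p^2$. With (3), this proves parts 1 and 2.

For part 3, choose $g$ with coefficients $f_j=\sum_l\phi_l(j)u_l$ such that $\mathbb E[g\mid W_0]=y_i$ and $\mathbb Eg^2+[g]^2\le r_V^{-2}$. Let
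$$g'=\sum_j(\chi Jf_j)(W_j).$$
Then $g'=c_i^\top Z_0$ with $|c_i|^2=\sum_l\|Ju_l\|_q^2\lesssim[g]^2$. Each coefficient of $g'-g$ is orthogonal to $U$. By (F2), $\mathbb E[g'\mid W_0]=y_i$ and
$$\mathbb Eg'^2\le\mathbb Eg^2+\sum_j\|\chi Jf_j\|_p^2\lesssim\kappa^2r_V^{-2}.\qquad∎$$

**Lemma 6.** *Under the hypotheses of Lemma 5, let $B'=\operatorname{Cut}(B,V,m')$ and $\Delta=\operatorname{Leak}(B')-\operatorname{Leak}(B)$.*

1. *If $m'\ge\max\{m/2,6Kh\}$, then $\displaystyle\Delta\lesssim\frac{\kappa^4}{nr_V^2}\big(F\sqrt{vm}+(h+\tau)\sqrt v\big)$.*
2. *If $m'=k$, then $\displaystyle\Delta\lesssim\frac{\kappa^4h^2m}{nr_V^2}\big(\sqrt{vm}+(h+\tau)\sqrt v\big)$.*

*Proof.* We may assume $m'<m$. Let $M=\mathbb E\,b(W_0)Z_0^\top$, and let $\Pi$ project onto the discarded left singular vectors. By Lemma 5, $Mc_i=\mathbb E[b(W_0)y_i(W_0)]$. Therefore
$$\Delta=\sum_i|\Pi Mc_i|^2\le2s_{m'+1}(\hat M)^2\sum_i|c_i|^2+2\sum_i|(\hat M-M)c_i|^2 .\tag{5}$$
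By Lemma 3, (4), Lemma 5 and Markov's inequality,
$$\sum_i|(\hat M-M)c_i|^2\lesssim\frac{\kappa^4}{nr_V^2}\big(\sqrt{vm}+(h+\tau)\sqrt v\big).$$
It remains to bound the singular value in (5).

*Part 1.* Write $b(W_t)=\bar b(H_t)+\tilde b_t$ and $z(W_t)=\bar z(H_t)+\tilde z_t$, where the bars denote conditional means given $H_t$. The part of $\hat M$ containing $\bar b$ has rank at most $K$. The part pairing $\tilde b$ with $\bar z$ has rank at most $K$ in each of its $F$ blocks. So $\hat M$ is a matrix of rank at most $K(F+1)\le3Kh$, plus the matrix $E$ with blocks
$$E_l=\frac1N\sum_t\sum_{j\in\mathcal J}\phi_l(j)\,\tilde b_t\tilde z_{t+j}^\top .$$

Given the hidden path, two summands of $E_l$ are uncorrelated unless their unordered pairs $\{t,t+j\}$ coincide. Each pair occurs at most twice, and $\sum_j\phi_l(j)^2=1$. Hence
$$\mathbb E\|E\|_F^2\lesssim\frac FN\,\mathbb E|b(W_0)|^2\,\mathbb E|z(W_0)|^2\lesssim\frac{\kappa^3Fm\sqrt{vm}}n .$$
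Since $m'+1-3Kh\ge m/4$, Weyl's and Markov's inequalities give
$$s_{m'+1}(\hat M)^2\le s_{m'+1-3Kh}(E)^2\le\frac{4\|E\|_F^2}m\lesssim\frac{\kappa^4F\sqrt{vm}}n .$$

*Part 2.* By (F1), $M$ has rank at most $k$, so $s_{k+1}(\hat M)\le\|\hat M-M\|_F$. Also $\mathbb E|Z_0|^2\le2hF\,\mathbb E|z(W_0)|^2\lesssim h^2\kappa^2m$. Apply Lemma 3 to each column, sum, and use Markov's inequality:
$$\|\hat M-M\|_F^2\lesssim\frac{\kappa^4h^2m}n\big(\sqrt{vm}+(h+\tau)\sqrt v\big).$$
Substituting into (5) proves both parts. ∎

### B.4 Accumulating the leak

Follow the bank $V$ of (2) through the halving rounds, and then follow the space that absorbs it at each merge.

In halving round $i$ we have $m\le4v2^{-i}$, $\kappa^4=2^{0.4i}$ and $2^i\le2v$. By Lemma 6(1), these rounds add leak
$$\lesssim\frac1{nr_V^2}\sum_i\big(Fv\,2^{-0.1i}+(h+\tau)\sqrt v\,2^{0.4i}\big)\lesssim\frac{Fv+(h+\tau)v^{0.9}}{nr_V^2}.$$

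In a merging round, taking the sum of two spaces does not increase the leak, and $m\le12Kh$. By Lemma 6(2), all merging rounds together add $\lesssim\ell^5(h+\tau)^4\sqrt v/(nr^2)$. Young's inequality now bounds the total by
$$\lesssim\frac{Fv+(h+\tau+\ell)^{18}}{nr_V^2}.$$
For large $C$, (2) makes this at most $\eta$. By induction over the stages, the hypothesis of Lemma 5 holds at every call used above. Step 4 therefore receives a $k$-dimensional space with leak at most $\eta$.

### B.5 The state and the final average

**Lemma 7.** *For a suitable $\lambda\lesssim1$, the state of Step 4 satisfies*
$$\mathbb ES_0S_0^\top\preceq I,\qquad s_k\big(\mathbb E\,y(W_0)S_0^\top\big)\gtrsim r .$$

*Proof.* Apply Lemma 5 with $\kappa=1$, $m=k$ and $V_{\rm all}$. It gives $\mathbb E|z(W_0)|^2\lesssim1$. Fix $\lambda$ to exceed this bound by at least 2.

Let $\Gamma_j=\mathbb E\,z(W_0)z(W_j)^\top$, $\Sigma=\mathbb EZ_0Z_0^\top$ and $\Omega=\mathbb E\,z(W_0)Z_0^\top$. Put $e=2\sum_{j=1}^{2h}\|\hat\Gamma_j-\Gamma_j\|$. Lemma 3 and Markov's inequality give $e^2\lesssim h^2(h+\tau)/n$. By (2), we can make $e/r$ smaller than any prescribed power of $\delta/K$. In particular $e\le1$, so
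$$\Sigma+I\preceq\hat\Sigma\preceq\Sigma+(\lambda+1)I,\qquad\|\hat\Omega-\Omega\|\le e .$$
The first inequality gives $\mathbb ES_0S_0^\top\preceq I$.

Let $G=\mathbb E\,z(W_0)y(W_0)^\top$ and $\Omega_y=\mathbb E\,y(W_0)Z_0^\top$. Then $\Omega=G\Omega_y$ by (F2). Parts 1 and 2 of Lemma 5 give $\|G\|\lesssim1$ and $\|G^{-1}\|\lesssim1$. By part 3, $\Omega_yc_i$ is the $i$th unit vector, and $c_i^\top\hat\Sigma c_i\lesssim r^{-2}$. So $\Omega_y\hat\Sigma^{-1/2}$ has a right inverse of norm $\lesssim1/r$, and therefore $s_k(\Omega\hat\Sigma^{-1/2})\gtrsim r$.

Since $\|\hat\Sigma^{-1/2}\|\le1$, the choice of $R$ gives
$$s_k(\Omega\hat\Sigma^{-1/2}R)\ge s_k(\hat\Omega\hat\Sigma^{-1/2})-e\ge s_k(\Omega\hat\Sigma^{-1/2})-2e\gtrsim r .$$
Finally, $\mathbb E\,y(W_0)S_0^\top=G^{-1}\Omega\hat\Sigma^{-1/2}R$. ∎

By Lemma 7 and (F1), for each $i$ there is a vector $a_i$ such that $g_t=a_i^\top S_t$ satisfies $\mathbb E[g_0\mid W_0]=y_i$ and $\mathbb Eg_0^2\lesssim r^{-2}$. On the first batch of Step 5, set
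$$\tilde y_i(w)=\frac1{Np_w}\sum_{t:\,W_t=w}g_t .$$
Apply Lemma 3 with $x(w)$ equal to the $w$th unit vector divided by $\sqrt{p_w}$. Here $\nu=1$ and $\mathbb E|x(W_0)|^2=v$, so
$$\mathbb E\|\tilde y_i-y_i\|_p^2\lesssim\frac{v+h+\tau}{nr^2}.$$

With $D''_w=Np_w/(N''_w+1)$, we have
$$a_i^\top\hat A-y_i=D''(\tilde y_i-y_i)+(D''-1)y_i .$$
Condition on the first batch and apply Lemma 4 to the second. Since $y_i(w)^2\lesssim r^{-2}$,
$$\mathbb E\big[\|a_i^\top\hat A-y_i\|_p^2;\text{ balanced}\big]\lesssim\frac{v+h+\tau}{nr^2}+\frac1n\sum_wy_i(w)^2+\frac\tau n\lesssim\frac{v+h+\tau}{nr^2}.$$
The loss is unchanged when $A$ is replaced by the orthonormal basis $y$ of the same space. Summing over $i$ and applying Markov's inequality proves (1).

The algorithm performs $O(2^\ell\log(2v))$ matrix decompositions, each of size polynomial in $n$. This gives the running time. ∎

## C Proof of Theorem 4

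We use the hypercube method of Assouad (see [14]).

**The families.** Let $d=v/2$, and write words as $(i,\epsilon)\in[d]\times\{\pm1\}$. The hidden chain is symmetric on $\{\pm1\}$, with $\mathbb E[H_{t+1}\mid H_t]=\gamma H_t$. Fix $\theta\le1/16$, and put
$$\beta^2=\min\{1,\ d/(576n\theta^4)\}.$$
For $\omega\in\{0,1\}^{d/2}$, let $\theta_i=\theta(1+\beta\omega_i)$ if $i\le d/2$, and $\theta_i=\theta$ otherwise. Define
$$O((i,\epsilon)\mid H)=\frac{1+\epsilon\theta_iH}v .$$

Then $p$ is uniform. With $\bar\theta^2=d^{-1}\sum_i\theta_i^2\in[\theta^2,4\theta^2]$, the space $U_\omega$ has orthonormal basis $1$ and $y_2(i,\epsilon)=\epsilon\theta_i/\bar\theta$. Moreover,
$$\mathbb E\,y_2(W_0)y_2(W_j)=\bar\theta^2\gamma^{|j|}\qquad(j\ne0).$$
For $0<\gamma<1$, all the ranks required in [1] equal 2. The two word–context canonical correlations are $1$ and a number in $(0,\bar\theta]$, so they are distinct.

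For part 1, take $\gamma=1/2$ and $\theta^4=8r_0^2$. Then $\tau=1$, and Lemma 1 gives $r^2\ge\theta^4/8=r_0^2$.

For part 2, take $\gamma=1-\theta^2$. Then $\frac14\le\gamma^h\le\frac12$, so $\tau\le h$. The feature
$$g=\frac{\sum_{j=1}^hy_2(W_j)}{\bar\theta^2\sum_{j=1}^h\gamma^j}$$
has $\mathbb E[g\mid W_0]=y_2$, and its denominator is at least $1/4$. Hence
$$\mathbb Eg^2+[g]^2\le16(2h+h^2\bar\theta^2)\le320/\theta^2 .$$
The constant feature has cost 2 and is orthogonal to $g$ in both norms. So $r^2\ge\theta^2/320$.

**Divergence between neighbors.** Let $\omega$ and $\omega'$ differ only in coordinate $i$, and mark quantities under $\omega'$ with a prime. Write $W_t=(I_t,\epsilon_t)$ and $m_t=\mathbb E[H_t\mid W_1,\dots,W_{t-1}]$. Given the past, $I_t$ is uniform. Given the past and $I_t$, the sign $\epsilon_t$ has mean $\theta_{I_t}m_t$. Bayes' rule gives
$$m_1=0,\qquad m_{t+1}=\gamma\,\frac{m_t+a_t}{1+m_ta_t},\qquad a_t=\epsilon_t\theta_{I_t}.$$

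When $\gamma=1/2$, induction shows $|m_t|\le2\theta$. On the square $|m|,|a|\le2\theta$, both partial derivatives of the recursion are at most $2/3$ in absolute value. Therefore
$$|m_{t+1}-m'_{t+1}|\le\tfrac23\big(|m_t-m'_t|+\theta\beta\,\mathbf 1\{I_t=i\}\big).$$
Taking $L^2$ norms under $\omega$ gives $\|m_t-m'_t\|_2\le2\theta\beta/\sqrt d$, and hence
$$\|\theta_{I_t}m_t-\theta'_{I_t}m'_t\|_2\le6\theta^2\beta/\sqrt d .$$
For a single pair with any $\gamma$, the first word is uniform and $m_2=\gamma a_1$. So the same bound holds for the second word.

The Kullback–Leibler divergence between signs with means $x,x'\in[-\frac12,\frac12]$ is at most $2(x-x')^2$. In both experiments, the chain rule thus bounds the total divergence by $72n\theta^4\beta^2/d\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Under the uniform prior on $\omega$, any estimate $\hat\omega$ therefore errs in each coordinate with probability at least $3/8$. Its Hamming error has mean at least $3d/16$ and never exceeds $d/2$. So the error is at least $d/16$ with probability at least $1/4$.

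**From coordinates to subspaces.** Between two-dimensional spaces, the loss is half the squared Frobenius distance of their projections. Its square root is therefore a metric. Between $U_\omega$ and $U_{\omega'}$, the loss equals
$$\min_t\frac{\sum_i(\theta'_i-t\theta_i)^2}{\sum_i\theta_i'^2}.$$
Pair each coordinate where $\omega$ and $\omega'$ differ with its own index above $d/2$. For $x,x'\in[1,2]$ and any $t$,
$$(1-t)^2+(x'-tx)^2\ge(x-x')^2/5 .$$
So the loss between the two spaces is at least $\beta^2\operatorname{Ham}(\omega,\omega')/(20d)$.

Given $\hat A$, enlarge its span to dimension two if necessary, which can only lower the loss. Let $U_{\hat\omega}$ be the nearest member of the family. The triangle inequality gives
$$\operatorname{Loss}(\hat A)\ge\frac{\beta^2\operatorname{Ham}(\hat\omega,\omega)}{80d}.$$
Hence, for some $\omega$, the loss is at least $\beta^2/1280$ with probability at least $1/4$. Substituting the value of $\beta$ proves both parts. ∎
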